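# Inference for a Normal Mean on Principal Components Chosen by Explained Variance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large p small n data, Hotelling's $T^2$, Principal components, Post-selection inference, MANOVA.

**AMS Subject Classification:** 62H15, 62H25, 62H10.

**Abstract**

A common way to make inference for a high-dimensional or functional mean is to keep the leading principal components of the sample covariance matrix that explain a given share of the variance, and to apply Hotelling's test to them as if they had been fixed in advance. We prove that for normal data this uncorrected procedure never exceeds its nominal level, whatever the sample size, the dimension and the covariance matrix. The result covers one population, two populations with a common covariance matrix, and every rule for the number of components that satisfies a simple monotonicity condition. A second theorem gives the same guarantee for Wilks' test in homoscedastic normal MANOVA, when the directions and their number maximize a score that increases with the generalized variance. Validity can fail for non-monotone rules and for principal components of the correlation matrix.

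## 1 Introduction

Curves, spectra and gene expression profiles are often recorded on a few sample units. The number $p$ of variables then exceeds the sample size $n$, the sample covariance matrix $S$ is singular, and Hotelling's $T^2$ is not defined.

Srivastava (2007) and Secchi, Stamm and Vantini (2011) replace the inverse of $S$ by its Moore–Penrose inverse. This confines inference to the random space spanned by the $n-1$ sample principal components. Secchi, Stamm and Vantini obtain a $\chi^2$ limit for fixed $n$ and $p\to\infty$. Their limit requires growth conditions on the covariance matrix $\Sigma$ and involves a constant that is usually unknown. It gives no guarantee at finite $p$.

Part of their motivation is an objection to a much more widespread practice. One keeps the first $\hat k$ sample principal components, where $\hat k$ is the smallest number that explains, say, 85% of the variance. One then carries out the classical $\hat k$-dimensional analysis, ignoring that the directions and their number are random. This is standard in functional data analysis (Horváth and Kokoszka, 2012), and it underlies the usual $T^2$ control limit in process monitoring (Jackson, 1991; MacGregor and Kourti, 1995). Its customary justification lets $n\to\infty$ with a fixed number of components and separated population eigenvalues, and so does not apply to small samples.

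The closest finite-sample theory is due to Läuter and his coauthors. Läuter (1996) and Läuter, Glimm and Kropf (1998) show that the classical tests remain exact when the directions are computed from the total sums of products, centered at the hypothesized mean. Those directions change with the hypothesis, so inverting the test does not give an ellipsoid in a common subspace. Läuter and Glimm (2005) show that using the principal components of $S$ instead gives a conservative test, and Kropf, Läuter, Kose and von Rosen (2009) develop this comparison further. The comparison requires the number of components to be fixed, or to be computed from the total matrix. To our knowledge, no finite-sample guarantee was available when it is read from the eigenvalues of $S$.

This case does not follow from the case of a fixed number of components. The eigenvalues that determine $\hat k$ are also the denominators of the statistic, and we shall exhibit simple rules that violate the level although every fixed-$k$ test respects it. Uncorrected inference after model selection is in general invalid (Leeb and Pötscher, 2005). The usual remedies are simultaneous critical values (Berk et al., 2013) and conditioning on the selection. For principal components, conditioning has been developed for the rank and the explained variance of a signal matrix in spherical noise (Choi, Taylor and Tibshirani, 2017; Perry et al., 2024).

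We prove that, for the mean of a normal population and for the explained-variance rule, no remedy is needed. Hotelling's critical values are valid for every $n\ge2$, every $p\le\infty$, every $\Sigma$ and every level. The same holds for all rules that are monotone in the sense of Definition 1. The proof starts from Läuter's comparison. Its new ingredient is a two-parameter deformation of the sample that raises all the retained eigenvalues and lowers all the discarded ones. This deformation shows that each data-driven decision to add a component can only reduce our bound on the rejection probability.

Section 2 contains the main theorem, whose two lemmas are proved in Appendix A. Section 3 derives confidence regions, tests and control limits. It also proves a second selection theorem, which covers MANOVA, sparse principal components and variable selection. Section 4 shows that the bound is attained, gives two counterexamples, and compares our regions with the $p$-asymptotic one. Section 5 lists the cases that remain open.

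## 2 Hotelling's Theorem on Selected Principal Components

Throughout, $0<\alpha<1$, and $F_\alpha(a,b)$ and $\chi^2_\alpha(a)$ denote upper $\alpha$-quantiles. We start from the classical result (Anderson, 2003).

**Theorem 1** (Hotelling). *Let $m,p\ge1$ and suppose that:*

*(i) $\mathbf X\sim N_p(\mu,\Sigma)$;*

*(ii) $W\sim Wishart_p(\Sigma,m)$;*

*(iii) $W$ is independent of $\mathbf X$.*

*If $\Sigma$ is invertible and $p\le m$, then*
$$\frac{m-p+1}{p}(\mathbf X-\mu)'W^{-1}(\mathbf X-\mu)\sim F(p,m-p+1).$$

From now on $\Sigma$ may be singular and $p$ is unrestricted. We allow $p=\infty$, meaning that the observations lie in a separable Hilbert space and $\Sigma$ has finite trace. In all cases (ii) means that $W=YY'$, where the $m$ columns of $Y$ are independent $N_p(\mathbf 0,\Sigma)$.

Let $\ell=(\ell_1\ge\dots\ge\ell_m\ge0)$ be the eigenvalues of $Y'Y$. The positive ones are the positive eigenvalues of $W$, and we denote corresponding orthonormal eigenvectors of $W$ by $\mathbf e_j$. When $\ell_k>0$, Hotelling's quadratic form on the first $k$ principal components is
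$$U_k=\sum_{j=1}^k\frac{\{\mathbf e_j'(\mathbf X-\mu)\}^2}{\ell_j}.$$
For $k=\operatorname{rank}(W)$ this is the Moore–Penrose form $(\mathbf X-\mu)'W^+(\mathbf X-\mu)$.

**Definition 1.** A *retention rule* is a Borel function $\kappa(\ell)\in\{0,\dots,m\}$ of the ordered eigenvalues that never exceeds the number of positive ones. It is *monotone* if, for each $k=1,\dots,m-1$ and all ordered vectors $\ell,\ell^*$,
$$\kappa(\ell)\le k,\quad \ell_j^*\ge\ell_j\ \ (j\le k),\quad \ell_j^*\le\ell_j\ \ (j>k)\qquad\Longrightarrow\qquad\kappa(\ell^*)\le k .$$

In words, if $k$ components suffice, they still suffice when they become stronger and the others become weaker. The main example is the *explained-variance rule*
$$\kappa(\ell)=\min\Big\{k:\ \sum_{j\le k}\ell_j\ge\gamma\sum_{j\le m}\ell_j\Big\},\qquad 0<\gamma\le1. \tag{1}$$
It is monotone because $\kappa(\ell)\le k$ exactly when $(1-\gamma)\sum_{j\le k}\ell_j\ge\gamma\sum_{j>k}\ell_j$. For $\tau\ge0$, the following rules are monotone as well:

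- keep the components with $\ell_j>\tau$;
- keep the components with $\ell_j>\tau\ell_1$, as a numerical pseudo-inverse does;
- keep the smallest number of components for which $\sum_{j>k}\ell_j\le\tau$;
- keep a fixed number of components, or all the positive ones if there are fewer.

Minima and maxima of monotone rules are monotone, so these criteria can be combined.

**Theorem 2** (Hotelling's Theorem after selection). *Let $m\ge1$ and $1\le p\le\infty$. Suppose that (i)–(iii) hold and that:*

*(iv) $\hat k=\kappa(\ell)$ for a monotone retention rule $\kappa$.*

*Then, for every $\Sigma$ and every $\alpha$,*
$$\mathbb P\left\{\frac{m-\hat k+1}{\hat k}\,U_{\hat k}>F_\alpha(\hat k,\,m-\hat k+1)\right\}\le\alpha, \tag{2}$$
*with the convention that the event does not occur when $\hat k=0$.*

The proof uses a representation of the data by a spectrum and an independent vector of weights. Put $N=m+1$, $\mathbf x=\mathbf X-\mu$ and $Z=[\mathbf x,Y]$. The law of $Z$ is invariant under right multiplication by $N\times N$ orthogonal matrices. We may therefore take $Z=Z_0Q$, where $Z_0$ has the law of $Z$ and $Q$ is an independent Haar orthogonal matrix.

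Write $Z_0'Z_0=V_0DV_0'$, with $V_0$ orthogonal and $D=\operatorname{diag}(d_1\ge\dots\ge d_N)$. Then $Z'Z=VDV'$, where $V=Q'V_0$ is Haar distributed and independent of $d$. Let $\mathbf u'$ be the first row of $V$, and set
$$w_i=u_i^2,\qquad B_k=w_1+\dots+w_k,\qquad B_0=0.$$
The vector $w$ is Dirichlet$(\frac12,\dots,\frac12)$ and independent of $d$. In particular,
$$\frac{m-k+1}{k}\,\frac{B_k}{1-B_k}\sim F(k,m-k+1),\qquad k=1,\dots,m. \tag{3}$$

The matrix $Y'Y$ is obtained by deleting the first row and column of $Z'Z$. Hence $\ell$ is the spectrum of the quadratic form $D$ restricted to $\mathbf u^\perp$. This spectrum does not depend on the signs of the $u_i$, and we write it as $\ell=L(d,w)$.

We need two lemmas. The first is the known comparison for a fixed number of components (Läuter and Glimm, 2005; Kropf et al., 2009). The second describes the deformation.

**Lemma 3.** *If $\ell_k>0$, then $U_k/(1+U_k)\le B_k$.*

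**Lemma 4.** *Fix $1\le k\le m-1$ and $d_1\ge\dots\ge d_N\ge0$. Let $a=(a_1,\dots,a_k)$ and $b=(b_{k+2},\dots,b_N)$ be probability vectors with positive entries. For $0<s<t<1$, put*
$$w(s,t)=\big(s\,a,\ t-s,\ (1-t)\,b\big),\qquad \ell(s,t)=L\big(d,w(s,t)\big).$$
*If $0<s^*\le s<t\le t^*<1$, then*
$$\ell_j(s^*,t^*)\ge\ell_j(s,t)\quad(j\le k),\qquad \ell_j(s^*,t^*)\le\ell_j(s,t)\quad(j>k).$$

*Proof of Theorem 2.* Let $\beta_k$ be the upper $\alpha$-quantile of $B_k$, and let $A_k=\{B_k>\beta_k\}$, so that $\mathbb P(A_k)=\alpha$. By Lemma 3 and (3), if the event in (2) occurs with $\hat k=k$, then $A_k$ occurs. The indicator of the event in (2) is therefore at most
$$\mathbf 1_{A_{\max(\hat k,1)}}=\mathbf 1_{A_1}+\sum_{k=1}^{m-1}\mathbf 1\{\hat k>k\}\,\big(\mathbf 1_{A_{k+1}}-\mathbf 1_{A_k}\big). \tag{4}$$
It is enough to show that each term of the sum has non-positive expectation.

Fix $k$ and define
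$$a_i=\frac{w_i}{B_k}\quad(i\le k),\qquad b_i=\frac{w_i}{1-B_{k+1}}\quad(i\ge k+2).$$
In the notation of Lemma 4, $w=w(B_k,B_{k+1})$. In a Dirichlet vector, the proportions within blocks are independent of the block totals. Hence $(B_k,B_{k+1})$ is independent of $(d,a,b)$. This pair has a positive density on the triangle $0<s<t<1$, so $0<\beta_k<\beta_{k+1}<1$.

Set
$$g(s,t)=\mathbf 1\{\kappa(\ell(s,t))>k\},\qquad g_0=g(\beta_k,\beta_{k+1}).$$
Then $\mathbf 1\{\hat k>k\}=g(B_k,B_{k+1})$, while $g_0$ is a function of $(d,a,b)$ alone. Lemma 4 and assumption (iv) give
$$g(s^*,t^*)\le g(s,t)\qquad\text{whenever } s^*\le s<t\le t^*. \tag{5}$$

We apply (5) on the two events where $\mathbf 1_{A_{k+1}}\neq\mathbf 1_{A_k}$.

- On $A_{k+1}\setminus A_k$ we have $B_k\le\beta_k<\beta_{k+1}<B_{k+1}$, so $\mathbf 1\{\hat k>k\}\le g_0$.
- On $A_k\setminus A_{k+1}$ we have $\beta_k<B_k<B_{k+1}\le\beta_{k+1}$, so $\mathbf 1\{\hat k>k\}\ge g_0$.

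Thus, almost surely,
$$\mathbf 1\{\hat k>k\}\big(\mathbf 1_{A_{k+1}}-\mathbf 1_{A_k}\big)\le g_0\big(\mathbf 1_{A_{k+1}}-\mathbf 1_{A_k}\big).$$
By independence, the right-hand side has expectation $\mathbb E(g_0)(\alpha-\alpha)=0$. Taking expectations in (4) proves (2). □

**Remarks about Theorem 2**

1. No eigenvalue gap is assumed. The vectors $\mathbf e_j$ need not be close to population eigenvectors, and $\hat k$ need not be concentrated near any value.

2. Since (2) holds for all $\alpha$, the $p$-value computed from $F(\hat k,m-\hat k+1)$ is valid. The guarantee is over repeated sampling, including the selection. It is not conditional on $\hat k$.

3. Normality enters only through the rotation invariance of $Z$. The theorem therefore also holds when the whole sample shares a random covariance matrix.

## 3 Inference for the Mean on Selected Directions

Rescaling the eigenvalues preserves monotonicity, so a retention rule may be applied to the eigenvalues of $S=W/m$.

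### 3.1 Confidence Region, Test and Control Limit for One Population

**Corollary 5.** *Let $n\ge2$ and suppose that:*

*(i′) $\mathbf X_1,\dots,\mathbf X_n$ are iid $N_p(\mu,\Sigma)$.*

*Let $(s_j,\mathbf e_j)$ be the ordered eigenpairs of $S$, and let $\hat k$ be given by a monotone rule. Put*
$$T_k^2=n\sum_{j\le k}\frac{\{\mathbf e_j'(\overline{\mathbf X}-\mu)\}^2}{s_j},\qquad r_k=\frac{(n-1)k}{n-k}F_\alpha(k,n-k),\qquad r_0=0 .$$
*Then $\mathbb P(T^2_{\hat k}\le r_{\hat k})\ge1-\alpha$.*

*Proof.* Apply Theorem 2 to $\sqrt n(\overline{\mathbf X}-\mu)$ and $W=(n-1)S$, with $m=n-1$. □

The values of $\mu$ with $T^2_{\hat k}\le r_{\hat k}$ form a **confidence region**. It is a cylinder whose base is the classical ellipsoid in the space $\widehat{\mathcal V}=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{\hat k})$. The corresponding **test** rejects $H_0:\mu=\mu_0$ when $\mu_0$ lies outside it. The Cauchy–Schwarz inequality gives **simultaneous intervals** for all selected directions:
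$$\mathbb P\left(\mathbf c'\mu\in\Big[\mathbf c'\overline{\mathbf X}\pm\sqrt{r_{\hat k}\,\mathbf c'S\mathbf c/n}\,\Big]\ \text{ for all }\mathbf c\in\widehat{\mathcal V}\right)\ge1-\alpha .$$

Let $\mathbf X_{n+1}$ be a further independent observation from the same population. Theorem 2 also applies to $\sqrt{n/(n+1)}\,(\mathbf X_{n+1}-\overline{\mathbf X})$, and gives
$$\mathbb P\left\{\sum_{j\le\hat k}\frac{\{\mathbf e_j'(\mathbf X_{n+1}-\overline{\mathbf X})\}^2}{s_j}>\frac{\hat k(n^2-1)}{n(n-\hat k)}F_\alpha(\hat k,n-\hat k)\right\}\le\alpha .$$
This is the usual **control limit** for principal component scores. For unstandardized normal data, its false alarm probability per observation, averaged over the reference sample, is therefore at most the nominal one.

### 3.2 Comparing the Means of Two Populations

**Corollary 6.** *Let $n_a,n_b\ge1$ with $m=n_a+n_b-2\ge1$, and suppose that:*

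*(i″) two independent random samples of sizes $n_a$ and $n_b$ are drawn from $N_p(\mu_a,\Sigma)$ and $N_p(\mu_b,\Sigma)$.*

*Let $(s_j,\mathbf e_j)$ be the ordered eigenpairs of the pooled covariance matrix, and let $\hat k$ be given by a monotone rule. Then, with probability at least $1-\alpha$, either $\hat k=0$ or*
$$\frac{n_an_b}{n_a+n_b}\sum_{j\le\hat k}\frac{\{\mathbf e_j'(\overline{\mathbf X}_a-\overline{\mathbf X}_b-\mu_a+\mu_b)\}^2}{s_j}\le\frac{m\hat k}{m-\hat k+1}F_\alpha(\hat k,m-\hat k+1).$$

*Proof.* The centered difference of the sample means, multiplied by $\sqrt{n_an_b/(n_a+n_b)}$, is $N_p(\mathbf 0,\Sigma)$. It is independent of $mS_{pooled}\sim Wishart_p(\Sigma,m)$, so Theorem 2 applies. □

The same argument covers any single estimable contrast in a multivariate normal linear model.

### 3.3 Several Populations and Other Ways of Selecting Directions

Suppose that:

(i‴) $H\sim Wishart_p(\Sigma,q)$ and $W\sim Wishart_p(\Sigma,m)$ are independent, with $q,m\ge1$.

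These are the hypothesis and error matrices of MANOVA under the null hypothesis. For a $p\times k$ matrix $E$ with $k=k(E)\in\{1,\dots,m\}$, Wilks' statistic on the corresponding scores is
$$\Lambda(E)=\frac{\det(E'WE)}{\det(E'(W+H)E)} .$$
Let $c_k$ be the lower $\alpha$-quantile of its classical null law in dimension $k$.

**Theorem 7** (Selection by generalized variance). *Suppose that (i‴) holds. Let $\mathcal E$ be any fixed collection of such matrices, possibly with different numbers of columns. For each $E\in\mathcal E$, let $h_E:[0,\infty)\to\mathbb R$ be a fixed strictly increasing function. Suppose that:*

*(v) $\widehat E$ is a measurable maximizer over $\mathcal E$ of $h_E(\det(E'WE))$, and $\det(\widehat E'W\widehat E)>0$ almost surely.*

*Then $\mathbb P\{\Lambda(\widehat E)<c_{k(\widehat E)}\}\le\alpha$.*

*Proof.* Write $H=XX'$, $W=YY'$ and $[X,Y]=Z_0Q$, where $Q$ is now a Haar matrix of order $m+q$. We work conditionally on $Z_0$, so that $M=W+H=Z_0Z_0'$ is fixed. For $E\in\mathcal E$, define
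$$f_E=h_E\big(\det(E'WE)\big),\qquad g_E=h_E\big(c_{k(E)}\det(E'ME)\big),\qquad R_E=\{f_E<g_E\}.$$
The numbers $g_E$ do not depend on $Q$.

We first check that $\mathbb P(R_E\mid Z_0)\le\alpha$, by Läuter's argument. If $E'ME$ is singular, then $R_E$ is empty. Otherwise $R_E=\{\Lambda(E)<c_{k(E)}\}$, and $(E'ME)^{-1/2}E'Z_0Q$ is uniformly distributed among the $k\times(m+q)$ matrices with orthonormal rows. If $J$ denotes its last $m$ columns, then $\Lambda(E)=\det(JJ')$. The conditional law of $\Lambda(E)$ thus depends only on $(k,m,q)$, and is the classical one.

Choose $E_1,E_2,\ldots\in\mathcal E$, depending only on $Z_0$, with $g_{E_i}\to\sup_Eg_E$. If the selected test rejects, then $f_{\widehat E}<g_{\widehat E}\le\sup_Eg_E$. By (v), it follows that
$$f_{E_i}\le f_{\widehat E}<g_{E_i}\qquad\text{for all large }i .$$
The rejection event is therefore contained in $\liminf_iR_{E_i}$. By Fatou's lemma its conditional probability is at most $\alpha$. Integrating over $Z_0$ completes the proof. □

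The theorem covers the following choices, among others.

- All matrices with orthonormal columns, with $h_E(v)=v/\tau^{k(E)}$ and $\tau>0$. This selects the principal components with $\ell_j>\tau$, or the first one if there are none.
- Unit vectors with a bounded number of non-zero entries, with $h_E(v)=v$. This selects the leading sparse principal component.
- Matrices with $k$ columns that are orthonormal for a fixed roughness-penalized inner product, with $h_E(v)=v$. This selects the span of the smoothed components of Silverman (1996).
- Matrices formed by $k$ distinct coordinate vectors, with $h_E(v)=v$. This selects principal variables by the determinant criterion of McCabe (1984).

The maximizer must be exact. For $q=1$ the test is Hotelling's, and the intervals of Section 3.1 hold on the column space of $\widehat E$.

### 3.4 Symmetric Populations

The last proof also works without normality, at the price of larger critical values. We use the following inequality of Pinelis (1994). If $\varepsilon$ is a vector of independent symmetric signs and $\Pi$ is an orthogonal projection of rank $k$, then
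$$\mathbb P(\varepsilon'\Pi\varepsilon\ge t)\le C_0\,\mathbb P(\chi^2(k)\ge t)\quad(t\ge0),\qquad C_0=2e^3/9 .$$

**Corollary 8.** *Let $\mathbf X_1,\dots,\mathbf X_n$ be independent and each symmetric about $\mu$. They need not be identically distributed or have moments. Let $\widehat E$ satisfy (v) with $W=(n-1)S$, and let $T^2$ be Hotelling's statistic of the scores $\widehat E'(\mathbf X_i-\mu)$. Then*
$$\mathbb P\left\{\frac{nT^2}{n-1+T^2}>\chi^2_{\alpha/C_0}\big(k(\widehat E)\big)\right\}\le\alpha .$$

*Proof.* Represent $[\mathbf X_1-\mu,\dots,\mathbf X_n-\mu]$ as $Z_0\operatorname{diag}(\varepsilon)$, with $\varepsilon$ independent of $Z_0$. Put $H=n(\overline{\mathbf X}-\mu)(\overline{\mathbf X}-\mu)'$. Again $M=W+H=Z_0Z_0'$ is fixed given $Z_0$.

If $E'ME$ is invertible, then $n(1-\Lambda(E))=\varepsilon'\Pi\varepsilon$, where $\Pi$ projects on the column space of $Z_0'E$. With $c_k=\max\{0,\,1-\chi^2_{\alpha/C_0}(k)/n\}$, Pinelis' inequality gives $\mathbb P(R_E\mid Z_0)\le\alpha$. The last paragraph of the proof of Theorem 7 now applies unchanged. Finally, $1-\Lambda(\widehat E)=T^2/(n-1+T^2)$. □

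## 4 Sharpness and Comparisons

### 4.1 Exact Size and the Role of Monotonicity

When $\Sigma$ has rank one, rule (1) gives $\hat k=1$ and the test is Student's test. The size of the test in Theorem 2 with rule (1) is thus exactly $\alpha$.

For the rule that keeps the components with $\ell_j>\tau$, take $\Sigma$ of rank $k\le\min(m,p)$ and let its scale tend to infinity. Then $\mathbb P(\hat k=k)\to1$, and $U_k$ has the classical law of Theorem 1. For this rule, none of the critical values with $k\le\min(m,p)$ can be lowered.

The next result shows that the inequality in Definition 1 cannot be reversed for any of the first $k+1$ eigenvalues.

**Proposition 9.** *Suppose that (i)–(iii) hold with $1\le k<m$ and $p=k+1$. Fix $\tau>0$ and $j\le k+1$. Let $\hat k\in\{k,k+1\}$ be defined by*
$$\hat k=k+1\iff\begin{cases}\ell_j>\tau,&\text{if }j\le k,\\ \ell_j\le\tau,&\text{if }j=k+1.\end{cases}$$
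*For every $\alpha$, there is a positive definite $\Sigma$ for which the probability in (2) exceeds $\alpha$.*

The proof is in Appendix B. Interchanging the two values of $\hat k$, and capping at the rank of $W$, turns each of these rules into a monotone and hence valid one.

### 4.2 Comparison with Principal Components of the Correlation Matrix

Variables are often divided by their sample standard deviations before the components are extracted. Scales that are fixed, or estimated from independent data, do not affect Theorem 2. Scales estimated from the same sample can destroy it, even when a single component is kept.

**Proposition 10.** *Suppose that (i)–(iii) hold with $m\ge3$. Let $\mathbf c=\operatorname{diag}(W)^{-1/2}\mathbf e$, where $\mathbf e$ is the leading eigenvector of the correlation matrix of $W$. For every $\alpha$, there are a finite $p$ and a positive definite $\Sigma$, with equal variances and equal correlations, such that*
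$$\mathbb P\left\{\frac{m\{\mathbf c'(\mathbf X-\mu)\}^2}{\mathbf c'W\mathbf c}>F_\alpha(1,m)\right\}>\alpha .$$

The proof is in Appendix C.

### 4.3 Comparison with the p-asymptotic Region

Secchi, Stamm and Vantini (2011) fix $m$ and assume that $\operatorname{tr}(\Sigma)/p$ and $\operatorname{tr}(\Sigma^2)/p$ have positive finite limits. The entries of $Y'Y-\operatorname{tr}(\Sigma)I_m$ are centered, with variances at most $2\operatorname{tr}(\Sigma^2)$. In their regime, therefore, $\ell_j=\operatorname{tr}(\Sigma)+O_P(\sqrt p)$ for all $j$.

The region of Theorem 2 is then valid but very conservative. Its finite semi-axes are of order $\sqrt p$, whereas those of the $p$-asymptotic region are of order one. The representation of Section 2 yields a second finite-sample region that is suited to this regime.

**Proposition 11.** *Suppose that (i)–(iii) hold with $m\ge2$. For every $p$ and $\Sigma$,*
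$$\mathbb P\Big\{(\mathbf X-\mu)'W(\mathbf X-\mu)\le\tfrac14\,\alpha^{-4/(m-1)}(\ell_1-\ell_m)^2\Big\}\ge1-\alpha .$$

*Proof.* The vector $Y'\mathbf x$ is the first column of $Z'Z$ without its first entry. Hence
$$\mathbf x'W\mathbf x=\sum_iw_id_i^2-\Big(\sum_iw_id_i\Big)^2\le\tfrac14(d_1-d_N)^2 .$$
In the order of quadratic forms, $\operatorname{diag}(d_1,d_N,\dots,d_N)\le D\le\operatorname{diag}(d_1,\dots,d_1,d_N)$. Restricting these forms to $\mathbf u^\perp$ gives
$$\ell_1\ge d_1-w_1(d_1-d_N),\qquad \ell_m\le d_N+w_N(d_1-d_N).$$
So $\ell_1-\ell_m\ge(1-w_1-w_N)(d_1-d_N)$. The variable $1-w_1-w_N$ is Beta$(\frac{m-1}2,1)$, and therefore exceeds $\alpha^{2/(m-1)}$ with probability $1-\alpha$. □

This region is a cylinder over an ellipsoid in the image of $W$, with semi-axes $\frac12\alpha^{-2/(m-1)}(\ell_1-\ell_m)/\sqrt{\ell_j}$. In the regime above they are $O_P(1)$, like those of the $p$-asymptotic region, and no constant depending on $\Sigma$ has to be known.

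## 5 Discussion

For normal data, the classical analysis on the principal components of $S$ that explain a given share of the variance has guaranteed level and coverage. This holds for all sample sizes and dimensions, including functional data. The intervals concern the mean along the selected sample directions. They are not intervals for scores on the population principal components, and they say nothing about the discarded directions.

Three cases are not settled here.

1. Rules that compare each eigenvalue with the average or the total, such as Kaiser's rule and the broken stick, are in general not monotone. The same is true of rules based on gaps in the scree plot. We have neither proved nor disproved their validity.
2. For hypotheses with $q\ge2$ degrees of freedom, Theorem 7 covers eigenvalue thresholds but not rule (1). With rule (1), Theorem 2 can be applied to each contrast with a Bonferroni correction. Whether the uncorrected Wilks test is valid remains open.
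3. Our comparisons of several populations assume a common covariance matrix.

## A Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We use a standard consequence of eigenvalue interlacing. If $A$ is positive semi-definite of finite rank and $E$ has $k$ orthonormal columns, then $\det(E'AE)$ is at most the product of the $k$ largest eigenvalues of $A$.

Apply this first to $A=ZZ'=W+\mathbf x\mathbf x'$ and $E=[\mathbf e_1,\dots,\mathbf e_k]$. It gives
$$(1+U_k)\,\ell_1\cdots\ell_k\le d_1\cdots d_k. \tag{6}$$
In particular $d_k>0$.

Let $V_k$ consist of the first $k$ columns of $V$, let $D_k=\operatorname{diag}(d_1,\dots,d_k)$, and let $\mathbf u_k=(u_1,\dots,u_k)'$. The matrix $\widetilde E=ZV_kD_k^{-1/2}$ has orthonormal columns and satisfies
$$\widetilde E'ZZ'\widetilde E=D_k,\qquad \widetilde E'\mathbf x=D_k^{1/2}\mathbf u_k .$$
Hence $\widetilde E'W\widetilde E=D_k^{1/2}(I_k-\mathbf u_k\mathbf u_k')D_k^{1/2}$. The same determinant inequality, now with $A=W$, gives
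$$(1-B_k)\,d_1\cdots d_k\le\ell_1\cdots\ell_k. \tag{7}$$
From (6) and (7) we obtain $(1+U_k)(1-B_k)\le1$, which is the claim. □

*Proof of Lemma 4.* Ordered eigenvalues are continuous in $d$, so we may assume $d_1>\dots>d_N$. We use the classical secular function (Golub, 1973)
$$f_{s,t}(z)=\sum_{i=1}^N\frac{w_i(s,t)}{d_i-z}.$$
On each interval $(d_{j+1},d_j)$ it increases strictly from $-\infty$ to $+\infty$. Take $u_i=\sqrt{w_i(s,t)}$. If $f_{s,t}(z)=0$, then $\mathbf v=(D-zI)^{-1}\mathbf u$ lies in $\mathbf u^\perp$ and satisfies $D\mathbf v=z\mathbf v+\mathbf u$. Thus $z$ is an eigenvalue of the restricted form. There are $m$ such intervals, so $\ell_j(s,t)$ is the unique zero of $f_{s,t}$ in $(d_{j+1},d_j)$.

Put $\delta=d_{k+1}$. Since the weights sum to one,
$$(\delta-z)f_{s,t}(z)=1-s\,\phi(z)-(1-t)\,\psi(z), \tag{8}$$
where
$$\phi(z)=\sum_{i\le k}a_i\frac{d_i-\delta}{d_i-z},\qquad \psi(z)=\sum_{i\ge k+2}b_i\frac{\delta-d_i}{z-d_i}.$$

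Let $z=\ell_j(s,t)$, so that $s\phi(z)+(1-t)\psi(z)=1$. We claim that $\phi(z)$ and $\psi(z)$ are both positive. If $z>\delta$, then $0<\psi(z)<1$, and the equation forces $\phi(z)>0$. If $z<\delta$, then $0<\phi(z)<1$, and the equation forces $\psi(z)>0$.

Since $s^*\le s$ and $1-t^*\le1-t$, identity (8) now yields
$$(\delta-z)f_{s^*,t^*}(z)\ge0 .$$
For $j\le k$ we have $z>\delta$, so $f_{s^*,t^*}(z)\le0$ and hence $\ell_j(s^*,t^*)\ge z$. For $j>k$ we have $z<\delta$, so $f_{s^*,t^*}(z)\ge0$ and hence $\ell_j(s^*,t^*)\le z$. □

## B Proof of Proposition 9

Take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with $\sigma_i=\epsilon^{\,i-j}$. Write $Z=\Sigma^{1/2}G$, where $G$ is a $p\times N$ standard normal matrix. We compute the limit of the rejection probability as $\epsilon\downarrow0$.

By Bartlett's decomposition, $G=CO$. Here $C$ is lower triangular with $C_{ii}^2\sim\chi^2(N-i+1)$, and $O$ consists of the first $p$ rows of an independent Haar matrix. In this appendix, $w_i$ denotes the squared $i$-th entry of the first column of that Haar matrix, and $B_i=w_1+\dots+w_i$. These have the same law as in Section 2. If $\mathbf o$ is the first column of $O$, then
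$$ZZ'=\Sigma^{1/2}CC'\Sigma^{1/2},\qquad W=\Sigma^{1/2}C(I_p-\mathbf o\mathbf o')C'\Sigma^{1/2}.$$

For $i\le p$, consider the $i$-th compound matrices of $ZZ'$ and $W$, whose entries are the minors of order $i$. Divide both by $\sigma_1\cdots\sigma_i$. As $\epsilon\downarrow0$, all their entries tend to zero except the leading ones. These equal
$$\Delta_i=\prod_{h\le i}C_{hh}^2\qquad\text{and}\qquad\Delta_i(1-B_i),$$
respectively.

The largest eigenvalue of the compound of $W$ is $\ell_1\cdots\ell_i$, with unit eigenvector $\mathbf e_1\wedge\dots\wedge\mathbf e_i$. This eigenvector therefore converges, up to sign, to the first coordinate vector. By the Cauchy–Binet formula, the quadratic form of the compound of $ZZ'$ at this eigenvector is $(1+U_i)\ell_1\cdots\ell_i$. Since $\sigma_j=1$, we obtain, almost surely,
$$\frac{U_i}{1+U_i}\to B_i\quad(i\le p),\qquad \ell_j\to C_{jj}^2R,\quad\text{where }R=\frac{1-B_j}{1-B_{j-1}} .$$

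All these limits have continuous laws. With $A_k$ as in Section 2, the rejection probability thus converges to
$$\alpha+\mathbb E\big[\pi(R)\,(\mathbf 1_{A_{k+1}}-\mathbf 1_{A_k})\big]. \tag{9}$$
If $j\le k$, then $\pi(r)=\mathbb P(C_{jj}^2r>\tau)$, which is strictly increasing in $r$. If $j=k+1$, then $\pi(r)=\mathbb P(C_{jj}^2r\le\tau)$, which is strictly decreasing.

In the coordinates $(s,t)=(B_k,B_{k+1})$ and $a_i=w_i/B_k$,
$$R=\frac{1-s(a_1+\dots+a_j)}{1-s(a_1+\dots+a_{j-1})}\quad(j\le k),\qquad R=\frac{1-t}{1-s}\quad(j=k+1).$$
The first expression is strictly decreasing in $s$. The second is strictly increasing in $s$ and strictly decreasing in $t$.

Let $R_0$ be the value of $R$ at $(s,t)=(\beta_k,\beta_{k+1})$. In both cases, almost surely, $\pi(R)>\pi(R_0)$ on $A_{k+1}\setminus A_k$ and $\pi(R)<\pi(R_0)$ on $A_k\setminus A_{k+1}$. Both events have positive probability. Moreover $R_0$ is independent of $(B_k,B_{k+1})$, so $\mathbb E[\pi(R_0)(\mathbf 1_{A_{k+1}}-\mathbf 1_{A_k})]=0$. The expectation in (9) is therefore strictly positive, and the level is exceeded for all small $\epsilon$. □

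## C Proof of Proposition 10

For $\zeta\sim N_m((\rho,0,\dots,0)',I_m)$, define
$$\theta(\rho)=\mathbb E\frac{\zeta_1^2}{|\zeta|^2},\qquad \eta(\rho)=\mathbb E\frac{\zeta_1}{|\zeta|^2}.$$
Since $m\ge3$, the variable $|\zeta|^{-2}$ is integrable. Gaussian integration by parts in $\zeta_1$ gives
$$\theta(\rho)-\rho\,\eta(\rho)=\mathbb E\frac{1-2\zeta_1^2/|\zeta|^2}{|\zeta|^2}.$$

As $\rho\to\infty$, the right-hand side is $-(1+o(1))\rho^{-2}$. Indeed, after multiplication by $\rho^2$, bounded convergence applies on $\{|\zeta|\ge\rho/2\}$, and the complement contributes $O(\rho^me^{-\rho^2/8})$. Also $\theta(\rho)\to1$. Hence there is $\rho_0$ such that
$$\theta(\rho)>\tfrac12,\qquad \left(\frac{\rho\,\eta(\rho)}{\theta(\rho)}\right)^2\ge1+\rho^{-2}\qquad\text{for all }\rho\ge\rho_0. \tag{10}$$

Take $\Sigma=\mathbf 1\mathbf 1'+\epsilon^2I_p$. The coordinates of $\mathbf X-\mu$ and the rows of $Y$ can be written as
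$$x_i=x_0+\epsilon\xi_i,\qquad \mathbf y_i=\mathbf y_0+\epsilon\mathbf z_i\in\mathbb R^m,$$
where $x_0$, $\mathbf y_0$, the $\xi_i$ and the $\mathbf z_i$ are independent and standard normal.

Let $(\theta_p,\mathbf v_p)$ be the leading eigenpair of $K_p=p^{-1}\sum_{i=1}^p\mathbf y_i\mathbf y_i'/|\mathbf y_i|^2$, with $|\mathbf v_p|=1$. The correlation matrix is the Gram matrix of the vectors $\mathbf y_i/|\mathbf y_i|$. Therefore $c_i$ is proportional to $\mathbf y_i'\mathbf v_p/|\mathbf y_i|^2$, and
$$\frac{\{\mathbf c'(\mathbf X-\mu)\}^2}{\mathbf c'W\mathbf c}=\frac1{\theta_p^2}\left(\mathbf v_p'\,\frac1p\sum_{i=1}^p\frac{x_i\mathbf y_i}{|\mathbf y_i|^2}\right)^2. \tag{11}$$

Condition on $(x_0,\mathbf y_0)$ and suppose that $\rho=|\mathbf y_0|/\epsilon\ge\rho_0$. By the law of large numbers and rotational symmetry about $\mathbf y_0$, the matrix $K_p$ converges as $p\to\infty$. Its limit has eigenvalue $\theta(\rho)$ along $\mathbf y_0$ and the smaller eigenvalue $(1-\theta(\rho))/(m-1)$ on $\mathbf y_0^\perp$. The average in (11) converges to $x_0\epsilon^{-1}\eta(\rho)\,\mathbf y_0/|\mathbf y_0|$. By (10), the ratio (11) thus converges almost surely to
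$$\frac{x_0^2}{|\mathbf y_0|^2}\left(\frac{\rho\,\eta(\rho)}{\theta(\rho)}\right)^2\ \ge\ \frac{x_0^2}{|\mathbf y_0|^2}\left(1+\frac{\epsilon^2}{|\mathbf y_0|^2}\right).$$

By Fatou's lemma, the lower limit of the rejection probability as $p\to\infty$ is at least
$$\mathbb P\left\{\frac{m\,x_0^2}{|\mathbf y_0|^2}\left(1+\frac{\epsilon^2}{|\mathbf y_0|^2}\right)>F_\alpha(1,m)\right\}-\mathbb P(|\mathbf y_0|<\rho_0\epsilon).$$
The first event has probability $\alpha$ at $\epsilon=0$ and grows with $\epsilon$. Counting only the increase on $\{1\le|\mathbf y_0|\le2\}$ shows that its probability is at least $\alpha+C_1\epsilon^2$ for $\epsilon\le1$, with $C_1=C_1(m,\alpha)>0$. The second probability is $O(\epsilon^m)$. Since $m\ge3$, the difference exceeds $\alpha$ for small $\epsilon$. Fixing such an $\epsilon$ and taking $p$ large completes the proof. □
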